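# How Hard Is It to Find a Bad Well? Query Complexity in Spiked Matrix-Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The physical theory of gradient descent in rough landscapes assumes that stable spurious minima are never visited. We determine how much information about the landscape it takes to reach a stable state. A *well* is an approximate stationary point where the bulk of the Hessian spectrum is positive and separated from zero; isolated unstable directions are allowed. It is *spurious* if it is uncorrelated with the signal.

For the spiked matrix-tensor model of any order $p\ge3$, at any fixed noise levels, order $N^2$ gradient evaluations are necessary and sufficient to find a spurious well. Here algorithms know the signal and have unlimited computing power. The lower bound holds for any $o(N^3)$ adaptive linear measurements of the data, and follows from a classification: every well found within this budget solves the replica symmetric equations. The exponent is the same for every mixed Gaussian noise of finite degree. For pure tensor noise the complexity is instead $N^{\min(p,5)-1}$ gradient evaluations.

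## 1 Introduction

Gradient methods often succeed on losses with exponentially many spurious minima. For the spiked matrix-tensor model, Sarao Mannelli, Biroli, Cammarota, Krzakala and Zdeborová [1] explained this by separating two kinds of minima. The marginal ones attract the dynamics, and their instability towards the signal sets the recovery threshold. The stable ones survive beyond that threshold, but are assumed never to be visited. This assumption comes from glass theory [2], and it underlies similar predictions for other models [3].

We show that it holds for every algorithm, up to a budget of gradient evaluations whose order we determine exactly.

**The Model.** We work with the negative of the loss, so algorithms move uphill. On the unit sphere of $\mathbb R^N$ let
$$F(x)=H(x)+f(m),\qquad m=\langle v,x\rangle,\qquad H(x)=N^{-1/2}\sum_{l=2}^p\beta_l\langle G_l,x^{\otimes l}\rangle .$$
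The signal $v$ is a unit vector, $f$ is a polynomial, and $G=(G_l)$ has independent standard Gaussian entries. We assume $p\ge3$ and $\beta_p\ne0$. All parameters are fixed as $N\to\infty$. Put
$$\xi(t)=\sum_l\beta_l^2t^l,\qquad \sigma(t)=\sqrt{\xi''(t)} .$$
The noise is *pure* if $\xi$ is a monomial and *mixed* otherwise. The model of [1], in its rotation invariant form, is the mixed case
$$f=\xi=Q,\qquad Q(t)=\frac{t^2}{2\Delta_2}+\frac{t^p}{p\Delta_p}.$$

Let $\mu=\langle\nabla F(x),x\rangle$. The bulk spectrum of the spherical Hessian of the loss is a semicircle with left edge $\mu-2\sigma(1)$. Following [4], we call a unit vector $x$ a **$(\gamma,\varepsilon)$-well** if
$$|\nabla F(x)-\mu x|\le\varepsilon,\qquad \mu\ge2\sigma(1)+\gamma .$$
It is **spurious** if also $|m|\le\varepsilon$.

An **algorithm** knows $v$, may be randomised, and has unlimited computing power. It learns about $G$ through adaptively chosen exact linear measurements $\langle a,G\rangle$. Evaluating $\nabla F$ at a point of $\mathbb R^N$ costs $N$ measurements.

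**Main Contributions.** Define
$$d=3\ \text{ for mixed noise},\qquad d=\min(p,5)\ \text{ for pure noise}.$$

**Theorem 1.** *Assume $f'(0)=0$.*

*(a) For every $\gamma>0$ there is $\varepsilon>0$ such that, for large $N$, any algorithm making at most $\varepsilon N^d$ measurements outputs a spurious $(\gamma,\varepsilon)$-well with probability at most $e^{-\varepsilon N}$.*

*(b) There is $\gamma>0$ such that, for every $\varepsilon>0$, some algorithm making $O(N^{d-1})$ gradient evaluations outputs a spurious $(\gamma,\varepsilon)$-well with probability tending to one.*

Thus for $p\ge5$, an arbitrarily weak matrix channel lowers the cost from $N^4$ to $N^2$ gradient evaluations. The second result describes the wells that can be found with fewer measurements, at any overlap.

**Theorem 2.** *Let $f$ be any polynomial. For $\gamma,\alpha>0$ there is $\varepsilon>0$ such that, for large $N$ and any algorithm making at most $\varepsilon N^3$ measurements, the following holds with probability at least $1-e^{-\varepsilon N}$. If the output $x$ is a $(\gamma,\varepsilon)$-well, and $\chi\in(0,1/\sigma(1))$ is defined by $\mu=\chi^{-1}+\chi\xi''(1)$, then*
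$$m=\chi f'(m),\qquad 1-m^2=\chi^2\xi'(1),\qquad H(x)=\chi\xi'(1)\tag{1}$$
*hold up to errors at most $\alpha$. In particular $m^2\ge1-\xi'(1)/\xi''(1)-\alpha$.*

**Corollary 3.** *Assume $f'(0)=0$, fix $\gamma>0$, and start from a point independent of $G$. For some $\varepsilon>0$, with probability at least $1-e^{-\varepsilon N}$ for large $N$, no spurious $(\gamma,\varepsilon)$-well is visited by:*

*(i) spherical gradient descent with a small fixed step, run until the gradient norm falls below $\tau_N$, where $\tau_NN^{(d-1)/2}\to\infty$;*

*(ii) gradient flow, up to a time $T_N=o(N^{(d-1)/2})$.*

These results do not cover marginal states or infinite times, so they do not decide the recovery threshold predicted in [1]. The lower bounds apply to stable local minima, since these are wells. The algorithms in Theorem 1(b) use exhaustive search, and we do not claim that their outputs have no unstable direction.

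**Earlier Work.** The closest result is due to Huang and Sellke [4]. They prove that Langevin dynamics does not reach a well in a time independent of $N$, when $f=0$. They leave open both external fields and broader classes of algorithms. Theorem 2 treats both in the query model. For $f(m)=hm$, equations (1) force $h^2>\xi''(1)-\xi'(1)$, which is the topologically trivial regime.

For pure noise, spurious wells lie beyond the threshold energy. That energy is known to limit Lipschitz algorithms [5], constant degree polynomials [6] and bounded-time Langevin dynamics [7]. For mixed noise the energy does not determine stability, so these bounds do not apply.

We borrow several ideas. Gaussian conditioning on adaptive queries is used as in [8, 9]. The tilting in Lemma 4 is in the spirit of [10, 11]. Hessian ascent, and uniform concentration through many orthogonal replicas, are due to Subag [12, 13]. Appendix A adapts his second moment calculation [14] and combines it with concentration, as Frieze did for random graphs [15].

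## 2 Probing the Landscape by Linear Measurements

We show that $o(N^{k+1})$ measurements can be analysed as a sequence of Taylor expansions of order $k$.

### 2.1 Standard Facts

Let $\eta$ be a polynomial with nonnegative coefficients. An *$\eta$-field* is a centred Gaussian polynomial, on a space of dimension $N-o(N)$, with covariance $\eta(\langle u,u'\rangle)/N$.

**(F1)** Outside an event of probability $e^{-cN}$, the multilinear forms $N^{-1/2}G_l$ are bounded by a constant on unit vectors.

**(F2)** Outside an event of probability $e^{-cN}$, the empirical spectrum of $\nabla^2H(a)$ is within $o(1)$ of the semicircle law of variance $\xi''(|a|^2)$, uniformly over $|a|\le1$. This follows from (F1), a net, and concentration of GOE spectra at speed $N^2$; see [12, Lemma 3].

**(F3)** [16, 17] The maximum of an $\eta$-field on $\{|u|^2=r\}$ concentrates, with exponentially small error probability, at
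$$\mathrm{GS}(\eta,r)=\inf_\phi\frac12\Big[\eta'(0)\phi(0)+\int_0^r\big(\eta''\phi+\phi^{-1}\big)\Big].$$
The infimum is over positive, nonincreasing, concave $\phi$. Constant functions give
$$\mathrm{GS}(\eta,r)\le\frac\chi2\eta'(r)+\frac r{2\chi}\qquad\text{for every }\chi>0.\tag{2}$$

**(F4)** [18] If $\eta'(r)>r\eta''(r)$, a bounded number of gradient evaluations finds, with probability tending to one, a point of that sphere whose value is within any prescribed error of $\sqrt{r\eta'(r)}$.

### 2.2 A Dictionary for a Subspace of Tensors

**Lemma 4.** *Fix $n\ge1$ and $\alpha\in(0,1)$. Let $\Pi$ be an orthogonal projection of rank $D\ge1$ on a Euclidean space containing $(\mathbb R^N)^{\otimes n}\otimes Z$. There is a list of at most $CNe^{CD^{1/n}}$ unit vectors, with $C=C(n,\alpha)$, that has the following property. If $|u_i|\le1$, $|z|\le1$ and*
$$|\Pi(u_1\otimes\dots\otimes u_n\otimes z)|\ge\alpha,$$
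*then $\langle u_i,w\rangle\ge2^{-n-3}\alpha$ for some $i$ and some $w$ in the list.*

*Proof.* Consider the tuples $u=(u_1,\dots,u_n)$ for which such a $z=z(u)$ exists. Take a $2^{-n-3}\alpha$-net of this set, contained in it and of size $e^{CN}$. Let $\nu$ be uniform on a nonempty subset of the net.

For $L>0$, let $\theta$ maximise $\log\mathbb E_\nu e^{\langle\theta,u\rangle}-|\theta|^2/2L$, and let $\nu_\theta$ be the tilted measure. Its mean is $b=\theta/L$. Hence $|\theta|\le L\sqrt n$ and $\nu_\theta\le e^{2nL}\nu$. Maximality gives
$$\mathbb E_{\nu_\theta}e^{\langle t,u-b\rangle}\le e^{|t|^2/2L}\qquad\text{for all }t.$$
For independent samples $u,u'$ of $\nu_\theta$, each $\langle u_i-b_i,u_i'-b_i\rangle$ is therefore sub-Gaussian with variance proxy $4/L$. Put $\psi=\bigotimes_i(u_i-b_i)\otimes z$. By Cauchy–Schwarz and Hölder,
$$\mathbb E|\Pi\psi|^2=\operatorname{tr}\big(\Pi\,\mathbb E\psi\psi^T\big)\le\sqrt{D\,\mathbb E\langle\psi,\psi'\rangle^2}\le C\sqrt{D/L^n}.$$

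Take $L=C'D^{1/n}$ so that this is at most $\alpha^2/4$. Some tuple then has $|\Pi\psi|\le\alpha/2$, which forces $|b_i|\ge2^{-n-1}\alpha$ for some $i$. With $w=b_i/|b_i|$, the set $\{\langle u_i,w\rangle\ge2^{-n-2}\alpha\}$ has $\nu_\theta$-mass at least $2^{-n-2}\alpha$. Its $\nu$-mass is thus at least $2^{-n-2}\alpha e^{-2nL}$.

Add $w$ to the list, delete this set, and repeat. The net is exhausted after $CNe^{2nL}$ rounds. ∎

Fix $k\ge2$, and let $\Pi$ project onto the span of $o(N^{k+1})$ measurements. Apply the lemma with $n=k+1$, to every degree $l>k$ and every choice of $k+1$ tensor slots. Do so for $\alpha=1/2,1/3,\dots,1/j_N$, where $j_N\to\infty$ slowly. The union of the lists has size $e^{o(N)}$, and we call it the **dictionary** of $\Pi$. Rounding $\Pi$ to a fine finite net makes this choice measurable.

### 2.3 Known Vectors

The lower bounds are proved by contradiction. Suppose that, along a sequence of dimensions, algorithms with $o(N^{k+1})$ measurements succeed with probability $e^{-o(N)}$. Fixing their random seeds, we may take them to be deterministic. Let $x$ be the output.

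Let $\Omega_N$ carry $G$ and an independent copy $\tilde G$. Call a measurable subset of $\bigsqcup_N\Omega_N$ *negligible* if its $N$th part has probability at most $e^{-cN}$, for some $c>0$ and all large $N$. Negligible sets form an ideal that does not contain the success event. So there is an ultrafilter of measurable sets that contains the success event and no negligible set.

Until Section 3.3, scalar identities and inequalities refer to limits along this ultrafilter. Bounded random vectors, modulo those of limiting norm zero, form an inner product space. By (F1), $H$ is a polynomial on this space with bounded coefficients.

An **exploration** is a family of $e^{o(N)}$ measurement strategies, with a common budget $o(N^{k+1})$, together with an arbitrary measurable selection of one of them. Suppose each strategy computes a list of $e^{o(N)}$ vectors from its answers. A measurable selection from the list of the selected strategy is called a **known** vector. Selections may depend on all of $G$.

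We repeatedly use a union bound. If an event has probability at most $e^{-cN}$ for each strategy and each list entry, then it does not occur for the selected ones.

Known vectors form a linear space $\mathcal K$, and this space is complete. Indeed, take known $w^j$ with $|w^{j+1}-w^j|<2^{-j}$. Merge the first $j_N$ lists, with $j_N\to\infty$ slowly. At each sample point, select $w^j$ for the largest $j\le j_N$ such that the preceding inequalities hold there. This selection is the limit.

By taking nets, any bounded vector in a computed subspace of dimension $o(N)$ is known.

For a strategy with projection $\Pi$, put
$$G^\circ=(I-\Pi)G+\Pi\tilde G .$$
By Gaussian conditioning, $G^\circ$ is standard Gaussian and independent of the answers. Let $H^\circ$ be its polynomial, and put $R=H-H^\circ$. Let $\mathcal B\subset\mathcal K$ be the closed span of all selections from the dictionary of the selected $\Pi$.

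**Lemma 5.** *For every $a$ and all $u_1,\dots,u_{k+1}\perp\mathcal B$, we have $\nabla^{k+1}R(a)[u_1,\dots,u_{k+1}]=0$.*

*Proof.* The derivative is a finite linear combination of terms $N^{-1/2}\langle G-G^\circ,\psi\rangle$, where $\psi$ is a product tensor with all the $u_i$ among its factors. By Lemma 4, $|\Pi\psi|=0$.

Orthonormalise the measurements $a_i$ of a strategy. For deterministic $\psi$,
$$\langle G-G^\circ,\psi\rangle=\sum_i\langle a_i,\psi\rangle\langle a_i,G-\tilde G\rangle$$
is a martingale with conditionally Gaussian increments and total conditional variance $2|\Pi\psi|^2$. The probability that its modulus exceeds $t\sqrt N$ while $|\Pi\psi|\le Cs$ is at most $2e^{-Nt^2/(4C^2s^2)}$.

For small $s$, this beats the size $(3/s)^{pN}$ of an $s$-net for the factors. Apply (F1) to $G$ and $G^\circ$, and let $s$ and then $t$ tend to zero. ∎

### 2.4 A Chain of Taylor Expansions

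Let $\mathcal K_0$ be the known space when nothing is measured. It contains $v$. We will build $\mathcal K_0\subset\mathcal K_1\subset\cdots$. Writing $\pi$ for orthogonal projection, put
$$c_j=\pi_{\mathcal K_j}x,\qquad q_j=|c_j|^2,\qquad y_j=c_{j+1}-c_j,\qquad u_j=x-c_j.$$
Let $J_j(y)$ be the Taylor polynomial of $H(c_j+y)$ of degree $k$. Let $P_j$ be the Taylor polynomial of $\xi''$ at $q_j$ of degree $k-2$. For $j=-1$, set $\mathcal K_j$, $c_j$, $q_j$, $J_j$ and $P_j$ to zero.

Step $j\ge0$ leads from $\mathcal K_j$ to $\mathcal K_{j+1}$. Each strategy branches over the candidates for $c_j$ and measures the Taylor polynomial at the candidate, at cost $O(N^k)$. Write $b_j(y)=|\pi_{\mathcal B}y|$, where $\mathcal B$ belongs to the exploration at the end of the step. There are two kinds of step.

An **idle step** measures nothing more. Its projection is determined by the previous answers and the candidate. So $\mathcal B\subset\mathcal K_j$, and $b_j=0$ on $\mathcal K_j^\perp$. We count step $-1$ as idle, with $\mathcal B=0$.

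An **active step** also runs part of the original algorithm.

**Lemma 6.** *For every $\alpha>0$ there is an active step with $b_j(y_j)\le\alpha$, such that $|y_j|\ge\alpha$ or $x\in\mathcal K_{j+1}$.*

*Proof.* Branch over the number $n$ of measurements of the original algorithm to perform, and let $\Pi^n$ be the total projection. Let $\rho_n$ be the largest norm of the projection of $u_j$ onto a span of $\ell_N$ elements of the dictionary of $\Pi^n$. Here $\ell_N\to\infty$ so slowly that $\ell_N=o(N)$ and there are $e^{o(N)}$ such spans. The spans for $n=0$ are computed before the step, so $\rho_0=0$ in the limit.

Select the largest $n$ with $\rho_1,\dots,\rho_n\le\alpha$. Then $b_j(y_j)=|\pi_{\mathcal B}u_j|\le\alpha$. If the algorithm has finished, $x$ is known.

Otherwise $\rho_{n+1}>\alpha$. The next measurement is determined by the answers already received, so the dictionary of $\Pi^{n+1}$ is already computed. The projection attaining $\rho_{n+1}$ is therefore known, and $|y_j|\ge\alpha$. ∎

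For either kind of step, take $y\in\mathcal K_{j+1}\cap\mathcal K_j^\perp$ with $|y|\le2$, and $u\perp\mathcal K_{j+1}$. We choose representatives of $c_j,y,u$ that are exactly orthogonal and have exactly their limiting norms. Since $\nabla J_j(y)$ is known, it is orthogonal to $u$. Thus
$$H(c_j+y+u)=J_j(y)+A(u)+X(u)+\varrho(u).\tag{3}$$
Here $A$ is the part of $J_j(y+u)$ of degree at least two in $u$. The terms $X$ and $\varrho$ are the Taylor remainders of $H^\circ$ and $R$ at $c_j$, evaluated at $y+u$. For $j=-1$, take $X(u)=H(y+u)$ and $A=\varrho=0$.

By Lemma 5, $\varrho$ has degree at most $k$ on $\mathcal K_{j+1}^\perp$. That lemma and the integral form of the remainder also give
$$|\varrho(u)|\le C\,b_j(y)\,(|y|^2+|u|^2)\qquad(|u|\le1).\tag{4}$$

Put $q'=q_j+|y|^2$, and define $\eta$ by
$$\eta(0)=0,\qquad \eta'(0)=\zeta:=\int_{q_j}^{q'}(\xi''-P_j),\qquad \eta''(t)=\xi''(q'+t).$$
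A subscript $\le k$ denotes truncation at degree $k$.

**Lemma 7.** *For $u\perp\mathcal K_{j+1}$ with $|u|^2=r$,*
$$A(u)+X(u)\le\mathrm{GS}(\eta,r),\qquad A(u)+X_{\le k}(u)\le\mathrm{GS}(\eta_{\le k},r).$$

*Proof.* The two proofs are the same, so we give the first. Fix a deterministic orthogonal pair $(c,y)$ of the given norms. Build $A$ from $G$, and $X$ from an independent copy. Expanding $\xi(q_j+|y|^2+\langle u,u'\rangle)$ shows that $A+X-X(0)$ is an $\eta$-field on $\{c,y\}^\perp$. The constant $X(0)$ has variance $O(1/N)$.

Take $L$ independent copies $X^i$. Consider the maximum of
$$L^{-1}\sum_{i\le L}(A+X^i)(w_i)$$
over mutually orthogonal $w_i\perp c,y$ of squared norm $r$. Its mean is at most $\mathrm{GS}+o(1)$. The summands are uncorrelated, so the variance of the process is $O(1/(LN))$.

Fix $t>0$. For large $L$, Gaussian concentration beats a net of the pairs $(c,y)$. Nearby pairs are compared by a rotation close to the identity, using (F1). Outside a negligible event, the maximum is therefore at most $\mathrm{GS}+t$ for all pairs.

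For a subspace $U$, let
$$\Psi(U)=\mathbb E_X\max\{(A+X)(w):w\perp U,c,y,\ |w|^2=r\}.$$
Suppose that, for some pair, $\Psi(U)>\mathrm{GS}+2t$ whenever $\dim U<L$. Choosing the $w_i$ successively would then violate the last bound with conditional probability at least $1/2$, given $G$. Hence such $G$ form a negligible event.

Each strategy knows $A$ for each of its candidate pairs. It can therefore compute $U$ with $\dim U<L$ and $\Psi(U)\le\mathrm{GS}+2t$. Its field $X$ is independent of its answers. By concentration and the union bound, $A+X\le\mathrm{GS}+3t$ orthogonally to $U$. Finally, $u\perp U$ because the vectors of $U$ are known. ∎

## 3 Probing the Wells

### 3.1 Accessible Wells Are Replica Symmetric

We prove Theorem 2, using $k=2$. If it fails, Section 2.3 gives a point $x$ that violates (1) and satisfies
$$\nabla H(x)=\mu x-f'(m)v,\qquad \mu=\chi^{-1}+\chi\xi''(1)\ge2\sigma(1)+\gamma,\qquad \chi\sigma(1)<1 .$$
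Constants below do not depend on $j$, or on the small tolerance $\alpha$ of the active steps.

Introduce a TAP-type functional and its quadratic approximations:
$$\Lambda(z)=H(z)-\frac\chi2\xi'(|z|^2)-\frac{|z|^2}{2\chi},$$
$$\Lambda_j(y)=J_j(y)-\frac\chi2\big(\xi'(q_j)+P_j|y|^2\big)-\frac{q_j+|y|^2}{2\chi}.$$
Then $\nabla\Lambda(x)=-f'(m)v$. By (2), (3), (4) and Lemma 7,
$$\Lambda(c_j+y+u_{j+1})\le\Lambda_j(y)+Cb_j(y)\tag{5}$$
for all $y\in\mathcal K_{j+1}\cap\mathcal K_j^\perp$ with $|y|\le2$. We will show that, at a well, (5) is an equality at $y=y_j$.

**Lemma 8.** *For $j\ge-1$, the Hessian of $\Lambda_{j+1}$ on $\mathcal K_{j+1}^\perp$ is at most $-\gamma/2$, and*
$$\sup_{\mathcal K_{j+1}^\perp}\Lambda_{j+1}\ge\Lambda_j(y_j)-Cb_j(y_j).$$

*Proof.* Use (3) with $y=y_j$. Here $A(u)=\frac12\langle u,Wu\rangle$ for a measured matrix $W$ on $\{c_j,y_j\}^\perp$. Let $M$ be obtained by replacing the eigenvalues of $W$ by the quantiles of the semicircle law of variance $P_j$. By (F2), $W-M$ has norm $o(1)$ off a computed subspace of dimension $o(N)$. So we may replace $W$ by $M$.

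For each strategy, $h=\nabla X(0)$ and $\nabla^2X(0)$ are independent of each other and of $M$. The first has covariance $\zeta I/N$. The second is a GOE matrix of semicircle variance $\xi''(q_{j+1})-P_j$. Put $M_+=M+\nabla^2X(0)$.

By rotation invariance, the spectrum of $M_+$ can be coupled, up to $o(1)$, to that of a sum of two independent GOE matrices. So it is semicircular with variance $\xi''(q_{j+1})$ and has no outliers. Put $\lambda=\chi^{-1}+\chi\xi''(q_{j+1})$. Then
$$\lambda-M_+\succeq\frac{(1-\chi\sigma(q_{j+1}))^2}{\chi}\ge\gamma,\qquad \langle h,(\lambda-M_+)^{-1}h\rangle=\chi\zeta .$$
The vector $u^*=(\lambda-M_+)^{-1}h$ is conditionally centred Gaussian with covariance $O(1/N)$. By the union bound it is orthogonal to $\mathcal K_{j+1}$.

Take the terms of degree at most two in (3). For $u\perp\mathcal K_{j+1}$ this gives
$$\begin{aligned}\Lambda_{j+1}(u)-\Lambda_j(y_j)&=-\tfrac12\chi\zeta+\langle h,u\rangle-\tfrac12\langle u,(\lambda-M_+)u\rangle+\varrho(u)\\&=-\tfrac12\langle u-u^*,(\lambda-M_+)(u-u^*)\rangle+\varrho(u).\end{aligned}$$
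By (4), the coefficients of the quadratic polynomial $\varrho$ have norm at most $Cb_j(y_j)\le C\alpha$. Both claims follow. ∎

**Construction of the chain.** For $j\ge0$, the vector $\nabla H(c_j)+\nabla^2H(c_j)y_j$ lies in $\mathcal K_{j+1}$. Taylor's formula therefore gives
$$|\pi_{\mathcal K_{j+1}^\perp}\nabla H(c_{j+1})|\le C|y_j|^2,\tag{6}$$
and also
$$\mu|u_{j+1}|^2=\langle\nabla H(x),u_{j+1}\rangle\le\nabla^2H(c_j)[u_{j+1},u_{j+1}]+C|u_j|^2|u_{j+1}|.$$
By Lemma 8, the Hessian term is at most $(\mu-\gamma/2)|u_{j+1}|^2$. Hence
$$|u_{j+1}|\le C_0|u_j|^2.\tag{7}$$

Perform idle steps. If $u_j\to0$, continue them for ever. Otherwise $|u_j|\ge1/C_0$ throughout, by (7). In that case wait for an index $j\ge1$ with $|y_{j-1}|\le\alpha$, make step $j$ active, and start again.

Each active step increases $q_j$ by at least $\alpha^2$. So there are finitely many of them, and afterwards $|u_j|$ decays doubly exponentially.

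**Propagating stationarity backwards.** Put
$$D_j=\Lambda_j(y_j)-\Lambda(x),\qquad g_j=\pi_{\mathcal K_j^\perp}\nabla\Lambda_j(y_j)\in\mathcal K_{j+1}.$$
Let step $j\ge0$ be idle. For $w\in\mathcal K_{j+1}\cap\mathcal K_j^\perp$ with $|w|\le1$, stationarity of $x$ and (5) give
$$\Lambda(x)-C|w|^2\le\Lambda(x+w)\le\Lambda_j(y_j+w).$$
Thus $D_j+\langle g_j,w\rangle+C|w|^2\ge0$. It follows that $D_j\ge0$ and $|g_j|^2\le CD_j$.

By strong concavity, $\Lambda_j(y_j)$ is within $CD_j$ of the supremum of $\Lambda_j$ on $\mathcal K_j^\perp$. Lemma 8 then yields
$$D_{j-1}\le CD_j+Cb_{j-1}(y_{j-1}).\tag{8}$$
Also $|D_j|\le C|u_j|$, which decays faster than any exponential. Iterating (8) shows that $D_j=0$ and $g_j=0$ at all steps $j\ge0$ after the last active one.

**There is no active step.** Suppose that $j$ is the last one. By (8), $D_j\le C\alpha$. Using (5) at $y=(1+t)y_j$, we get
$$\Lambda_j((1+t)y_j)\ge\Lambda_j(y_j)-C\alpha-Ct^2\qquad(|t|\le1).$$
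Hence $|\langle g_j,y_j\rangle|\le C\sqrt\alpha$. On the other hand, strong concavity and (6) give, for all $i\ge1$,
$$\langle g_i,y_i\rangle\le C|y_{i-1}|^2|y_i|-\tfrac\gamma2|y_i|^2 .$$
At $i=j$ this shows $|y_j|^2\le C\sqrt\alpha$. At $i>j$ it shows $|y_i|\le C|y_{i-1}|^2$. Therefore
$$|u_j|^2=\sum_{i\ge j}|y_i|^2\le C\sqrt\alpha .$$
For small $\alpha$, this contradicts $|u_j|\ge1/C_0$.

**Conclusion.** All steps are idle, so (5) and (8) give $D_{-1}=0$. For small $w\in\mathcal K_0$, (5) reads
$$\Lambda(x+w)\le-|c_0+w|^2/2\chi,$$
with equality at $w=0$. Differentiating gives $c_0=\chi f'(m)v$, so $m=\chi f'(m)$. The equality itself reads
$$H(x)=\frac\chi2\xi'(1)+\frac{1-m^2}{2\chi}.$$
By Lemma 7 at $j=-1$, the right side bounds $H(x)$ from above when $\chi$ is replaced by any positive number. Its derivative in $\chi$ therefore vanishes. This gives the other two equations in (1), a contradiction. ∎

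Since $\xi''(1)>\xi'(1)$, Theorem 1(a) follows whenever $d=3$.

**Remark (the good well).** Let $f=\xi=Q$, and suppose $Q''(0)^2>Q''(1)$. This is the region $\Delta_2<\Delta_2^{\rm GF}$ of [1]. By (2), $F\le Q(m)+\sqrt{Q'(1)(1-m^2)}+o(1)$ on the sphere, with high probability. This bound is maximised at some $m\in(0,1)$ solving
$$(1-m^2)(Q'(m)/m)^2=Q'(1).$$
Every positive solution has $1-m^2<Q'(1)/Q''(1)$. On that range the left side is strictly decreasing, so the solution is unique. A well satisfying (1) with $m>0$ thus has asymptotically the optimal loss.

### 3.2 Pure Noise

Let $p\ge4$ and $k=d-1$. For pure noise, a spurious well has $\mu=pH(x)$ in the limit, while $\int_0^1\sigma=2\sigma(1)/p$. It is enough to prove $H(x)\le\int_0^1\sigma$. We use the following inequality, proved in Appendix B.

**Lemma 9.** *Let $\xi$ be pure with $p\ge4$, and let $0<q<q'$. Let $P$ be the Taylor polynomial of $\xi''$ at $q$ of degree $\min(p,5)-3$. There is a positive, nonincreasing, concave $\phi$ on $[q,q']$ with $\phi(q)\le1/\sigma(q)$ and*
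$$\int_q^{q'}\Big(\phi P+\frac1\phi+\frac{\xi''-P}{\sigma(q')}\Big)\le2\int_q^{q'}\sigma .$$

Use only active steps. After finitely many, $c_n=x$, and we set $y_n=0$, $q_{n+1}=1$. Put $E_j=J_j(y_j)$, so that $E_{-1}=0$ and $E_n=H(x)$. Put
$$z_j=\frac1{2\sigma(q_j)}\int_{q_{j-1}}^{q_j}(\xi''-P_{j-1})\ge0,$$
with $z_j=0$ if $q_j=0$.

Take the terms of degree at most $k$ in (3), at step $j-1$, with $u=y_j$. Lemma 7, (F3) and Lemma 9 give
$$E_j-E_{j-1}\le z_j-z_{j+1}+\int_{q_j}^{q_{j+1}}\sigma+C\alpha\big(|y_{j-1}|^2+|y_j|^2\big).$$
This also holds when $q_j=0$ or $y_j=0$. In those cases the ground state term vanishes, and $z_{j+1}\le\int_{q_j}^{q_{j+1}}\sigma$. Likewise $z_0\le\int_0^{q_0}\sigma$.

Summing gives $H(x)\le\int_0^1\sigma+2C\alpha$. Letting $\alpha\to0$ completes the proof of Theorem 1(a). ∎

### 3.3 Gradient Dynamics

We prove Corollary 3 on the event (F1). A gradient step increases $F$ by at least a constant times the squared gradient norm. So the descent stops within $O(\tau_N^{-2})=o(N^{d-1})$ steps, and Theorem 1(a) applies.

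Gradient flow has a polynomial vector field. Its solutions are analytic and bounded in time discs of constant radius. Each successive Taylor coefficient in time costs $N$ measurements, because it is affine in $G$ given the previous coefficients.

Use Taylor steps of constant length and order $C(T_N+\log N)$. By Gronwall's inequality they follow the flow to accuracy $o(1)$. The total cost is $O(N(T_N+\log N)^2)=o(N^d)$, so Theorem 1(a) applies again. ∎

## 4 Finding a Spurious Well

We prove Theorem 1(b). All constructions take place in $v^\perp$. At the output, $\partial_vF=\partial_vH$ is conditionally centred Gaussian with variance $O(1/N)$, so it can be ignored. Statements in this section hold with probability tending to one. We write $\approx$ for errors that can be made arbitrarily small while the parameter $\delta$ below stays fixed.

By polynomial interpolation, a Hessian-vector product costs $O(1)$ gradient evaluations. A Taylor polynomial of degree $d$ costs $O(N^{d-1})$.

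### 4.1 A Marginal Starting Point

**Lemma 10.** *For $q\in(0,1)$, a bounded number of gradient evaluations produces a subspace $U$ of bounded dimension and a point $c\in U$ with*
$$|c|^2=q,\qquad\nabla H(c)\approx2\sigma(q)c .$$
*Conditionally on the past and on the other components of $G$, the components with at least two indices in $V=U^\perp$ are standard Gaussian.*

*Proof.* Put every vector used in a query into $U$. The last assertion then follows by Gaussian conditioning.

Start from a point of small positive norm, where the error $\nabla H(c)-2\sigma(|c|^2)c$ is small. At a point $c$, the compression $W$ of $\nabla^2H(c)$ to $V$ is a GOE matrix. Boundedly many shifted power iterations from a random vector give $y\in V$ with $|y|^2=\tau$ and $|Wy-2\sigma y|\le\tau^2$. Here $\sigma$ and its derivatives are evaluated at $|c|^2$. The direction of $y$ is conditionally uniform, so $\pi_U\nabla^2H(c)y=o(1)$.

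For $w\in U$, the regression coefficient of $\partial_wW$ on $W$ is $\langle c,w\rangle\xi'''/\xi''$. Hence
$$\tfrac12\nabla^3H(c)[y,y,\cdot]=2\sigma'\tau c+g+o(1),$$
where $g\in V$ is conditionally centred and $\mathbb E|g|^2=O(\tau^2)$.

Moving to $c+y$ changes the error by $g+O(\tau^{3/2})$. The vectors $g$ are martingale differences. After $O(1/\tau)$ steps the total change is $O(\sqrt\tau)$. ∎

For $z\in V$, let $H_l(z)$ be the part of $H(c+z)$ of degree $l\ge2$. These are independent fields with covariance functions $\xi_lt^l/l!$, where $\xi_l=\xi^{(l)}(q)$. Regression gives, for $w\in U$,
$$\partial_wH_l=\frac{\xi_{l+1}}{\xi_l}\langle c,w\rangle H_l+\text{a field independent of all the }H_i,\tag{9}$$
where $\partial_w$ differentiates in the base point.

Let $H'$ be the residual field for $l=2$ and $w=c/q$. It is independent of the residual fields with $w\perp c$ or $l>2$. Its covariance function is $\omega^2t^2$, where
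$$2\omega^2=\xi_3/q+\xi_4-\xi_3^2/\xi_2 .$$
This equals $\xi_2/q^2$ times the variance of $l$ under weights proportional to $l(l-1)\beta_l^2q^l$. So **$\omega>0$ exactly when the noise is mixed**. In that case $H'$ lets us adjust the gradient along $c$ without changing the landscape on $c+V$.

### 4.2 Mixed Noise

The next lemma, proved in Appendix A, lets us treat a stationary point of a cubic landscape as if it had been planted.

**Lemma 11.** *There is $c_*>0$ such that the following holds whenever*
$$0<B<c_*,\qquad|\bar\mu-2\sqrt{1+B}|\le c_*B^2,\qquad|\theta|\le c_*B^{3/2}.$$
*Let $X$ be an $\eta$-field with $\eta'(t)=(1-B)t+Bt^2$, and let $X'$ be an independent $t^2$-field. Write both as linear functions of a standard Gaussian vector $\Gamma$. Let $\mathbb P^*$ be the law of $(\Gamma,y)$ obtained by drawing a uniform unit vector $y$ and conditioning on*
$$\nabla X(y)=\bar\mu y,\qquad X'(y)=\theta .$$
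*If $\mathbb P^*(\mathcal G_N)\to1$, then with probability tending to one an unconditioned $\Gamma$ satisfies $|\Gamma-\Gamma^*|=o(\sqrt N)$ for some $(\Gamma^*,y)\in\mathcal G_N$.*

**Parameters.** We construct $x=c+y+u$, with squared norms $q$, $\delta$ and $r$ summing to one, for small $\delta>0$.

If $p\ge4$, take $r=\delta^{5/3}$ and define
$$\zeta=\xi'(q+\delta)-\xi_1-\xi_2\delta-\tfrac12\xi_3\delta^2\asymp\delta^3,\qquad \chi^{-2}=\frac{\zeta+\xi'(1)-\xi'(1-r)}r .$$
If $p=3$, take $r=0$, $u=0$ and $\chi^{-2}=\xi''(1)+\delta^{4/3}$.

In both cases $\chi^{-2}-\xi''(1)$ is positive and of order $\delta^{4/3}$. Therefore
$$\mu:=\chi^{-1}+\chi\xi''(1)>2\sigma(1).$$
Put $\kappa=\xi_3\delta/\xi_2$, and define
$$\mu_0=\chi^{-1}+\chi\xi_2(1+\kappa),\qquad \bar\chi=\frac{\mu_0}{\xi_2(2+3\kappa/2)},$$
$$\vartheta=\mu_0-2\sigma(q)-\bar\chi\xi_3\delta-\tfrac12(\bar\chi-\chi)\xi_4\delta^2 .$$
We have $\mu_0=2\sigma(q)\sqrt{1+\kappa}+O(\delta^{8/3})$ and $\bar\chi-\chi=O(\delta)$. Moreover,
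$$\mu_0-\bar\chi\xi_3\delta=\mu_0\frac{4+\kappa}{4+3\kappa},\qquad \sqrt{1+\kappa}\,\frac{4+\kappa}{4+3\kappa}=1+O(\kappa^3).$$
It follows that
$$\vartheta=O(\delta^{8/3}).\tag{10}$$

**The planted landscape.** First suppose that $y\in V$ is uniform with $|y|^2=\delta$, and that the noise is conditioned on
$$\nabla(H_2+H_3)(y)=\mu_0y,\qquad H'(y)=\vartheta .\tag{11}$$
Regression on the radial derivative gives $H_2(y)\approx\bar\chi\xi_2\delta$ and $H_3(y)\approx\bar\chi\xi_3\delta^2/2$. Also $H_l(y)\approx0$ for $l\ge4$.

For $p\ge4$, consider on $V\cap y^\perp$ the field
$$Z(u)=\sum_{l\ge2}\big(H_l(y+u)-H_l(y)\big).$$
It is an $\eta$-field with $\eta'(0)=\zeta$ and $\eta''(t)=\xi''(q+\delta+t)$. By (11), its linear term comes only from $l\ge4$. Since $\eta'(r)=r/\chi^2>r\eta''(r)$, (F4) finds a point $u$ with $|u|^2=r$ that nearly attains the bound (2). In particular, the spherical gradient of $Z$ at $u$ is $\approx0$.

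Let $Z'$ be a centred field, jointly Gaussian and isotropic with $Z$, with $Z'(0)=0$ and cross-covariance function $\psi$. Apply (2) to $Z+tZ'$, for small $t$ of both signs. This gives
$$Z'(u)\approx\chi\psi'(r).\tag{12}$$

We use (12) to compute the remaining components of $\nabla H(x)$. For $p=3$ the same formulas hold with $u=0$.

*Along $u$.* Here $\psi(t)=t\eta'(t)$, so $\langle\nabla H(x),u\rangle\approx\mu r$.

*Along $y$.* Consider $\langle\nabla H(x),y\rangle/\delta$ as a field in $u$. Its terms of degree at least two contribute $\xi''(1)-\xi''(q+\delta)$ to $\psi'(r)$. Its linear term contributes $\xi''(q+\delta)-\xi_2-\xi_3\delta$. So its value is
$$\approx\mu_0+\chi\big(\xi''(1)-\xi_2-\xi_3\delta\big)=\mu .$$

*Along $U$.* Equation (12) gives
$$H_l(y+u)\approx H_l(y)+\frac{\chi\xi_l}{(l-1)!}\Big((\delta+r)^{l-1}-\mathbf 1_{l\le3}\,\delta^{l-1}\Big).$$
Also $H'(y+u)\approx\vartheta$. The other residual fields in (9), and the term $\pi_U\nabla^2H(c)(y+u)$, contribute $o(1)$ by independence. So $\pi_U\nabla H(x)$ is approximately $c$ times
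$$2\sigma(q)+\vartheta+\bar\chi\big(\xi_3\delta+\tfrac12\xi_4\delta^2\big)+\chi\big(\xi''(1)-\xi_2-\xi_3\delta-\tfrac12\xi_4\delta^2\big)=\mu .$$

Thus $\nabla H(x)\approx\mu x$ in the planted landscape.

**Removing the planting.** Measure the cubic Taylor polynomial at $c$, using $O(N^2)$ gradient evaluations. This determines $H_2$, $H_3$ and $H'$. Let $\Gamma$ be the orthogonal projection of $G$ that generates these three fields.

After rescaling to the unit sphere, (11) is the conditioning of Lemma 11, with
$$B=\frac\kappa{2+\kappa}\asymp\delta,\qquad\bar\mu=2\sqrt{1+B}+O(\delta^{8/3}),\qquad\theta=\frac{\vartheta}{\omega\delta}=O(\delta^{5/3}).$$
The last estimate is (10). The hypotheses of the lemma hold for small $\delta$.

Let $\mathcal G_N$ be the set of pairs $(\Gamma^*,y)$ for which the construction of $u$ reaches the prescribed accuracy with conditional probability at least $1-o(1)$, over the rest of $G$. By Markov's inequality, the $o(1)$ can be chosen so that $\mathbb P^*(\mathcal G_N)\to1$.

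The algorithm searches for such a pair with $|\Gamma^*-\Gamma|=o(\sqrt N)$. This needs no further measurement. It then constructs $u$ for the noise $G-\Gamma+\Gamma^*$, whose gradients it can compute from those of $F$. The two gradient fields differ uniformly by $o(1)$ on the unit ball.

The output is a spurious well with $\gamma=(\mu-2\sigma(1))/2$ and arbitrarily small $\varepsilon$. ∎

### 4.3 Pure Noise

Take $r=\delta^4$ and $q=1-\delta-r$. By Lemma 10 and homogeneity, $H(c)\approx\int_0^q\sigma$. Measure the Taylor polynomial of degree $d$ at $c$. Let $y$ maximise $H_2+\dots+H_d$ on $\{y\in V:|y|^2=\delta\}$. The higher terms are independent of $y$ and contribute $o(1)$.

Let $P$ be the Taylor polynomial of $\xi''$ at $q$ of degree $d-2$. Put $\zeta=\int_q^{q+\delta}(\xi''-P)$. This is $O(\delta^5)$, and it is zero if $p\le5$. By (F3), the gain from $y$ is
$$\int_q^{q+\delta}\sqrt P+\inf_\phi\frac12\int_q^{q+\delta}\frac{P\,(\phi-P^{-1/2})^2}{\phi}.$$
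The first term equals $\int_q^{q+\delta}\sigma-\zeta/(2\sigma(1))+O(\delta^6)$.

The function $P^{-1/2}-\phi$ is strongly convex, uniformly in $\phi$ and in small $\delta$. Second differences with step $\delta/3$ show that its modulus is at least $c_1\delta^2$ on a set of measure at least $\delta/3$. So the second term is at least $c_2\delta^5$.

At $c+y$, the terms of degree above $d$ contribute a Gaussian vector $h$ of covariance $\zeta I/N$ to the gradient on $V\cap y^\perp$. This vector is independent of the rest of that gradient and of the Hessian on that space. Restrict orthogonally to the rest of the gradient and to the $o(N)$ outlying eigenvectors. Then maximise the quadratic Taylor polynomial on $|u|^2=r$. By (F2) and (F3), the gain is
$$\sqrt{r\big(\zeta+r\xi''(1-r)\big)}+O(r^{3/2})=\int_{1-r}^1\sigma+\frac\zeta{2\sigma(1)}+O(\delta^6).$$

Altogether $H(c+y+u)\ge\int_0^1\sigma+c_2\delta^5/2$ for small $\delta$. A further $O(\varepsilon^{-2})$ gradient steps reach a point with spherical gradient below $\varepsilon/2$ and no smaller value. There $\mu=pH\ge2\sigma(1)+pc_2\delta^5/2$. This completes the proof of Theorem 1. ∎

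## A The Second Moment Calculation

We prove Lemma 11. For $\epsilon>0$, let $\mathbb P^\epsilon$ be the law of $(\Gamma,y)$ whose density, relative to the Gaussian and uniform measures, is proportional to
$$\exp\Big(-\frac N{2\epsilon}|\nabla X(y)-\bar\mu y|^2+N\theta X'(y)\Big).$$
Given $y$, only the coordinates $\nabla X(y)$ and $X'(y)$ are affected. With high probability they lie within $O(\sqrt\epsilon)$ of their prescribed values. Resetting them to those values moves $\Gamma$ by $O(\sqrt{\epsilon N})$ and produces a sample of $\mathbb P^*$.

Let $\mathcal A$ be the set of $\Gamma$ within $C\sqrt{\epsilon N}$ of the projection of $\mathcal G_N$. Then $\mathbb P^\epsilon(\mathcal A)\ge1/2$ for large $N$. If $\mathcal L$ is the marginal density of $\Gamma$ under $\mathbb P^\epsilon$, Cauchy–Schwarz gives $\mathbb P(\mathcal A)\ge1/(4\mathbb E\mathcal L^2)$. By Gaussian concentration, it suffices to prove
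$$\limsup_{\epsilon\to0}\limsup_{N\to\infty}N^{-1}\log\mathbb E\mathcal L^2\le0.\tag{13}$$

**The exponent.** For two points with overlap $\rho$,
$$N\,\mathbb E\,\nabla X(y)\nabla X(y')^T=\eta'(\rho)I+\eta''(\rho)\,y'y^T .$$
The Gaussian weight amounts to adding independent noise of variance $\epsilon/N$ to each gradient coordinate. Put
$$S=2+B,\qquad w=2+B(3\rho-2),$$
so that $\eta'(\rho)+\rho\eta''(\rho)=\rho w$. The limit in $N$ in (13) is $\sup_\rho\big(\Psi_\epsilon(\rho)+\theta^2\rho^2\big)$, where
$$\Psi_\epsilon=\frac12\log\frac{(1-\rho^2)(1+\epsilon)^2}{(1+\epsilon)^2-\eta'(\rho)^2}+\bar\mu^2\Big(\frac1{S+\epsilon}-\frac1{V_\epsilon}\Big),$$
$$V_\epsilon=S+\epsilon+\rho^2w-\frac{(1-\rho^2)\rho^2w^2}{\epsilon+(1-\rho)\big((1+\rho)w+B\big)} .$$
The logarithm comes from the law of $\rho$ and the gradient components orthogonal to both points. The quantity $2V_\epsilon/N$ is the variance of the sum of the two noisy radial derivatives, conditional on the noisy tangential derivatives in the plane of $y,y'$.

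Put $b=B/S$ and $\lambda=\bar\mu^2/S^2=1-b^2+O(c_*B^2)$. Implicit constants below are absolute.

**Overlaps away from one.** Here $\Psi_\epsilon\le\Psi_0+o(1)$ uniformly as $\epsilon\to0$. With $t=B\rho^2$,
$$\Psi_0=-\operatorname{artanh}\frac tL+\frac{\lambda t}M,\qquad L=\frac{2(1+\rho)}{2-B+B\rho}+t,\qquad M=1+\rho+\frac Bw+\frac tS .$$
Expanding in $B$, uniformly in $\rho$, gives
$$M-\lambda L=\tfrac14B^2(2-\rho-\rho^3)+O(c_*B^2).$$
Since $\operatorname{artanh}s\ge s+s^3/3$,
$$\Psi_0\le-\frac{t(M-\lambda L)}{LM}-\frac{t^3}{3L^3}.$$
We have $0<L,M\le3$. For $\rho\le1/2$, the first term is at most $-c_1B^3\rho^2$. For $\rho\ge1/2$, the first term is at most $O(c_*B^3)$ and the second is at most $-c_1B^3$. So $\Psi_0\le-c_2B^3\rho^2$ for an absolute $c_2>0$, provided $c_*$ is small.

**Overlaps tending to one.** Suppose $\rho\to1$ and $\epsilon/(1-\rho)\to\tau\in[0,\infty]$. Put $s=(B+\tau)/(2+B+\tau)\in[b,1]$. Then $\Psi_\epsilon$ tends to
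$$-\operatorname{artanh}s+\frac{\lambda s}{1-bs}\le-\frac{s^3}3+s\,\frac{b(s-b)+O(c_*B^2)}{1-bs}.$$
Since $b(s-b)\le s^2/4$, this is at most $-s^3/20\le-b^3/20$ for small $c_*$.

In both regimes the term $\theta^2\rho^2\le c_*^2B^3\rho^2$ is absorbed. This proves (13). ∎

## B The Inequality for Pure Noise

We prove Lemma 9. Its statement is invariant under increasing affine changes of variable and under rescaling $\sigma$. We work on an interval $[0,T]$.

**The case $p=4$.** Normalise so that $\sigma=1+t$ and $P=1+2t$. Take $\phi=1-t/(1+T)$. The left integrand minus $2\sigma$ equals
$$\frac{t^2(T-t)}{1+T}\Big(\frac{T-t}{1+T-t}-1\Big)\le0 .$$

**The case $p\ge5$.** Put $n=p-2$ and normalise so that $\sigma^2=(1+t/n)^n$. Then
$$P=1+t+bt^2,\qquad b=\frac{n-1}{2n}\in\big[\tfrac13,\tfrac12\big),\qquad \sigma^2\ge s^2:=P+\frac{b^2t^3}3 .$$
The polynomial $P$ is positive on $\mathbb R$. Differentiating twice shows that $P^{-1/2}$ and $1/s$ are convex on $t\ge0$. We must prove $I_1\le I_2$, where
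$$I_1=\int_0^T\Big(\phi P+\frac1\phi-2\sqrt P\Big),\qquad I_2=\int_0^T\Big(2(\sigma-\sqrt P)-\frac{\sigma^2-P}{\sigma(T)}\Big).$$

*Lower bound on $I_2$.* The function $a\mapsto2a-a^2/\sigma(T)$ increases on $[0,\sigma(T)]$. Using this, then the tangent to $1/s$ at $T$ and $(s^2)'=(1+bt)^2$, we get
$$I_2\ge\int_0^T(s^2-P)\Big(\frac1s-\frac1{s(T)}\Big)\ge\frac{b^2T^5(1+bT)^2}{120\,s(T)^3}.\tag{14}$$

*Upper bound on $I_1$.* Put $z=2t/T-1$, and let $\mathbb E$ denote the average over $z\in[-1,1]$. Choose $a>0$ and $Y\in(0,1]$ such that
$$P=a^2(1+Yz)^2+\lambda\big(z^2-\tfrac13\big)$$
for some real $\lambda$. This is possible because the coefficient of $z$ in $P$ lies in $(0,\frac32\mathbb EP]$. Evaluating at $z=-1/Y$ gives $\lambda\ge0$. Hence
$$a^2Y^2\le bT^2/4,\qquad a^2\ge P(T/2).$$
Every convex $g$ satisfies $\mathbb E(z^2-\frac13)g\ge0$. Taking $g=P^{-1/2}$ gives
$$a\le\mathbb E\frac{a^2(1+Yz)^2+P}{2\sqrt P}\le\mathbb E\sqrt P .$$

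Let $\phi_0=(1+Y^2/3-Yz)/a$. Then
$$\mathbb E\phi_0P=a\Big(1+\frac{Y^4}9\Big),\qquad \mathbb E\frac1{\phi_0}=\frac aY\operatorname{artanh}\frac Y{1+Y^2/3}\le a,$$
where the last step uses $Y\coth Y\le1+Y^2/3$.

Take $\phi=\min(1,\phi_0)$. It is positive, nonincreasing and concave, with $\phi(0)\le1$. Since $P\ge1$, the truncation does not increase $\phi P+1/\phi$. Therefore
$$I_1\le\frac{TaY^4}9\le\frac{b^2T^5}{144\,P(T/2)^{3/2}}.\tag{15}$$

*Comparison.* Bernoulli's inequality and a comparison of coefficients give
$$(1+bT)^{4/3}P(T/2)\ge\big(1+\tfrac43bT\big)\big(1+\tfrac12T+\tfrac14bT^2\big)\ge\tfrac{11}{12}s(T)^2 .$$
Since $(11/12)^{3/2}>120/144$, (14) and (15) give $I_1\le I_2$. ∎
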